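# A sharp window of dimensions for benign over-fitting with infinite-variance covariate noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ridge-less least squares when the covariates are $p$ random functions evaluated at $n$ unobserved locations, plus additive noise. Jones and Whiteley proved that over-fitting is benign in this model if the noise has four moments and $p\gg n^2$. We determine how far the moment condition can be lowered for symmetric noise. If the noise has tail index $\alpha\in(0,2)$, over-fitting is benign if and only if $n\ll p\ll n^{\alpha/(2-\alpha)}$, so having too many covariates destroys it. For an arbitrary symmetric noise distribution, over-fitting is benign along some sequence of sample sizes and dimensions if and only if the noise obeys the weak law of large numbers along a subsequence. We also prove matching upper and lower bounds on the convergence rate.

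## 1 Introduction

Explanations of benign over-fitting usually begin with the covariance matrix of the covariates. If it has a long tail of small eigenvalues, that tail acts as a ridge penalty, and the least-norm interpolator can predict well [4, 5, 10, 20]. Independent noise added to each covariate supplies such a tail [6, 12, 16]. Extensions to heavier-tailed covariates, such as [14], are still formulated through their covariance. Infinite variance has been studied when $p/n$ tends to a constant, in the responses [2] and in elliptical covariates [1]. We know of no result on benign over-fitting when the covariate noise has infinite variance.

Jones and Whiteley [11] study regression in the Latent Metric Model (LMM) of [21], where covariates are noisy values of random functions at latent locations. They need only fourth moments. They show that noise of variance $\sigma_x^2$ acts as a ridge penalty $\sigma_x^2/n$, and that over-fitting is benign whenever $p\gg n^2$.

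Our aim is to find how little can be assumed about the noise. For symmetric noise with tail index $\alpha<2$, we prove that over-fitting is benign exactly when
$$n\ll p\ll n^{\alpha/(2-\alpha)}.$$
Thus no theorem of the form "benign whenever $p$ is large enough" holds under a moment of order less than two. For $\alpha\le 4/3$, the condition $p\gg n^2$ guarantees inconsistency. Benign over-fitting itself survives for every symmetric noise distribution with a finite mean, and we characterise all the symmetric distributions for which it is possible.

The closest random matrix results concern the smallest singular value of a shifted matrix with i.i.d. entries. Tikhomirov [19] bounds it without moment assumptions, and Han [9] obtains the scale $p^{1/\alpha}$ up to logarithms. Some logarithmic loss is unavoidable for that quantity [9], so we work with averages of the inverse Gram matrix to locate the window exactly.

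The article is organised as follows.

- Section 2 gives the model and defines benign over-fitting.
- Section 3 gives sufficient and necessary conditions, Theorems 1 and 2.
- Section 4 applies them to obtain the window (Theorem 3) and the characterisation (Theorem 4), and gives the exact rate (Theorem 5).
- Appendix A contains the proofs.

## 2 Model and assumptions

### 2.1 The Latent Metric Model and the regression problem

Let
$$x_i=\psi(z_i)+e_i\in\mathbb R^p\quad(0\le i\le n),\qquad y_i=g(z_i)+\epsilon_i\quad(1\le i\le n).$$
Index $0$ is the test point. The unobserved $z_i$ are i.i.d. with law $\mu$, whose support is a compact metric space $\mathcal Z$, and $\psi=(\psi_1,\dots,\psi_p)^\top$ is a vector of random functions on $\mathcal Z$. The families $(z_i)$, $(\psi_j)$, $(e_i)$ and $(\epsilon_i)$ are independent of each other.

Write $X=\Psi+E$ for the $n\times p$ training matrix and $X^+$ for its pseudo-inverse. The ridge-less prediction is $\hat y=x_0^\top X^+y$. In the normalisation of [11], ridge regression with penalty $\gamma>0$ replaces $X^+$ by $X^\top(XX^\top+np\gamma I)^{-1}$.

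If the noise has infinite variance, every non-zero linear predictor has infinite mean-square error. We therefore average over the response noise only, and set
$$L:=\mathbb E_\epsilon\big[(\hat y-g(z_0))^2\big].$$
Along a sequence of pairs $(n,p)$ with $n\to\infty$, we call over-fitting *benign* if $\mathbb P(\operatorname{rank}X=n)\to1$ and $L\to0$ in probability. For rates we use the mean absolute error given the training covariates and $\psi$,
$$R:=\mathbb E_{z_0,e_0,\epsilon}\,|\hat y-g(z_0)|.$$

### 2.2 Assumptions

The following hold throughout.

**A1.** The $\psi_j$ are independent, jointly measurable and mean-square continuous, with $\sup_{j,z}\mathbb E\psi_j(z)^4<\infty$. The kernel $\kappa(z,z')=\mathbb E[\psi_j(z)\psi_j(z')]$ is the same for every $j$.

This is the setting of [11], specialised so that the implicit kernel does not vary with $p$. Let $T$ be the integral operator of $\kappa$ on $L_2(\mu)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $u_k$. The effective dimension is $d(t):=\sum_k\lambda_k/(\lambda_k+t)$.

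**A2.** $g=T^{1/2}\theta\neq0$ for some $\theta\in L_2(\mu)$. The $\epsilon_i$ are i.i.d. with mean zero and variance $\sigma_y^2\in(0,\infty)$.

As in [11], $g$ lies in the reproducing kernel Hilbert space of $\kappa$. In particular it is bounded.

**A3.** The entries of the $e_i$ are independent copies of a symmetric random variable $\xi$ which is not almost surely zero.

No moments of $\xi$ are required. Symmetry is not assumed in [11], and we do not treat asymmetric noise. We say that $\xi$ has *tail index* $\alpha\in(0,2)$ if $\mathbb P(|\xi|>t)\asymp t^{-\alpha}$ for $t\ge1$. Symmetric stable and Student distributions are examples.

### 2.3 Notation

We write $s\ll t$ if $s/t\to0$, and $s\asymp t$ if the ratio is bounded above and away from zero. Constants $c,C>0$ do not depend on $n$ or $p$. An unmarked norm is the Euclidean, $L_2(\mu)$ or operator norm. Expectation over $(z_0,e_0)$ is $\mathbb E_0$, and $\mathbb E[Z;G]=\mathbb E[Z1_G]$.

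The columns of $X,\Psi,E$ are $X_j,\Psi_j,E_j$, and $X_J$ consists of the columns in $J$. The sets $J_1,J_2$ split the columns into two halves, whose sizes differ by at most one. Finally,
$$f_\beta(z):=\beta^\top\psi(z),\qquad \mathbf g:=(g(z_i))_{i=1}^n,\qquad \hat\beta:=X^+\mathbf g .$$

## 3 Main results about prediction error

Since $\hat y$ is linear in $y$, we have the following decomposition.

**Lemma 1.** *Let $B=x_0^\top\hat\beta-g(z_0)$, $w_\psi=X^{+\top}\psi(z_0)$ and $w_e=X^{+\top}e_0$. Then*
$$\hat y-g(z_0)=B+(w_\psi+w_e)^\top\epsilon,\qquad L=B^2+\sigma_y^2\|w_\psi+w_e\|^2 .$$

In place of a variance we use
$$h(t):=\mathbb E\min(1,\xi^2/t^2).$$
This function is positive, continuous and non-increasing, and $t^2h(t)$ is non-decreasing. Call a sequence $a=a(n,p)$ a *lower scale* if, for some constants $c,\nu>0$,
$$a\ge c\sqrt p\qquad\text{and}\qquad p\,h(a/s)\ge c\,s^\nu\quad(1\le s\le a).\tag{1}$$
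Call it a *noise scale* if also $p\,h(a)\le1/4$. This last condition already implies $a\ge c\sqrt p$ for large $p$.

A noise scale is a typical size of $\|e_i\|$. The quantity
$$\bar\gamma:=\frac{a^2}{np}$$
plays the part of the implicit ridge penalty $\sigma_x^2/n$ of [11].

### 3.1 A sufficient condition

**Theorem 1.** *Let $a$ be a noise scale, and suppose that $p\gg n$ and $\bar\gamma\to0$. Then $\mathbb P(\operatorname{rank}X=n)\to1$, and for all $K,\varepsilon>0$,*
$$\mathbb P\big(L>\varepsilon,\ \|e_0\|\le Ka\big)\to0 .$$

The analysis in [11] shows that $XX^\top/p$ concentrates about its conditional mean. That mean may now be infinite. We instead bound the norm of the interpolator and control all interpolators of that norm, a strategy used for Gaussian data in [13]. The norm bound rests on one observation: after the signal has been projected out, symmetry makes the expected inverse Gram matrix of the noise diagonal.

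### 3.2 Necessary conditions

**Theorem 2.**

1. *If over-fitting is benign, then $p\gg n$.*
2. *Let $a$ be a lower scale and $p\gg n$. Suppose either that $\bar\gamma\to\infty$, or that $\liminf\bar\gamma>0$ and $\mathbb E|\xi|^q<\infty$ for some $q>1$. Then $L$ does not tend to zero in probability. The same holds for ridge regression with any deterministic sequence of penalties $\gamma\ge0$.*

## 4 Interpretation and application of Theorems 1 and 2

### 4.1 Power-law tails

If $\xi$ has tail index $\alpha$, then $h(t)\asymp t^{-\alpha}$ for $t\ge1$. So $a=Cp^{1/\alpha}$ is a noise scale for large $C$, and
$$\bar\gamma\asymp p^{2/\alpha-1}/n .$$
The implicit penalty grows with the dimension, and eventually it shrinks the signal away.

**Theorem 3.** *Let $\xi$ have tail index $\alpha\in(0,2)$. Over-fitting is benign if and only if*
$$n\ll p\ll n^{\alpha/(2-\alpha)} .$$
*In particular, it is never benign when $\alpha\le1$.*

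Neither edge of the window depends on the kernel or on $g$. By Theorem 2, an explicit ridge penalty cannot repair the failure at the upper edge. For $\alpha>1$, discarding covariates does repair it.

### 4.2 Arbitrary tails

**Theorem 4.** *The following are equivalent.*

1. *Over-fitting is benign along some sequence of pairs $(n,p)$.*
2. *$\liminf_{t\to\infty}t\,h(t)=0$.*
3. *The average of $m$ independent copies of $\xi$ tends to zero in probability along some sequence $m\to\infty$.*

These conditions hold whenever $\mathbb E|\xi|<\infty$. They also hold for tails of order $1/(t\log t)$, where the mean does not exist. They fail for Cauchy noise.

### 4.3 Convergence rates

**Theorem 5.** *Let $\xi$ have tail index $\alpha\in(1,2)$, let $n\log n\ll p\ll n^{\alpha/(2-\alpha)}$, and with $\bar\gamma$ as in Section 4.1 put*
$$r_{n,p}:=\bar\gamma+\frac{d(\bar\gamma)}n+\Big(\frac np\log\frac pn\Big)^{2/\alpha}.$$

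1. *$R^2=O_{\mathbb P}(r_{n,p})$, uniformly over $\|\theta\|\le1$.*
2. *Suppose that $\sup_k\|u_k\|_\infty<\infty$, and that $\lambda_k\asymp k^{-b}$ with $b>2$ or $\lambda_k\asymp e^{-bk}$ with $b>0$. Then there is $c>0$ such that, for all large $n$,*
$$\sup_{\|\theta\|\le1}\mathbb P\big(R^2\ge c\,r_{n,p}\big)\ge c .$$

The first two terms are the familiar bias and variance of kernel ridge regression with penalty $\bar\gamma$. The third comes from coordinates in which the test point and a training point both have large noise. For polynomial decay, the best value of $r_{n,p}$ is $n^{-\chi}$, up to a logarithmic factor, where
$$\chi=\min\Big\{\frac b{b+1},\ \frac{4(\alpha-1)}{\alpha(4-\alpha)}\Big\}.$$

| Noise | Benign dimensions | Implicit penalty | Rate for $\lambda_k\asymp k^{-b}$ |
|---|---|---|---|
| four moments [11] | $p\gg n^2$ suffices | $1/n$ | $n^{-(b-1)/b}$ (upper bound) |
| index $\alpha\in(1,2)$ | exactly $n\ll p\ll n^{\alpha/(2-\alpha)}$ | $p^{2/\alpha-1}/n$ | $n^{-\chi}$ at the best $p$ |
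| index $\alpha\le1$ | none | $p^{2/\alpha-1}/n$ | inconsistent |

*Table 1. The first rate is for mean-square error, and the second is for $R^2$.*

The cosines example of [11, Section 5.1] has $u_k(z)=\sqrt2\cos(kz)$ and $\lambda_k=k^{-4}$. Give it Student noise with $9/5$ degrees of freedom. The window is $n\ll p\ll n^9$, and $p\asymp n^{9/5}$ yields $R^2=O_{\mathbb P}(n^{-4/5})$. This is the exponent of optimally tuned kernel ridge regression with the $z_i$ observed [7], and it exceeds the exponent $3/4$ obtained in [11]. With $4/3$ degrees of freedom the window is $n\ll p\ll n^2$, and $\chi=3/8$.

## A Proofs

### A.1 Preliminaries

The law of $e_i$ is invariant under signed permutations of its coordinates. Hence
$$\mathbb E\big[e_ie_i^\top\,\big|\,\|e_i\|\big]=\|e_i\|^2I/p,\tag{2}$$
and the same holds for the columns $E_j$, with $n$ in place of $p$.

Let $\xi_j$ be independent copies of $\xi$, let $\omega_j$ be fixed vectors, and set $h(\infty)=0$. Chebyshev's inequality given the $|\xi_j|$ shows that
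$$\mathbb P\Big(\Big\|\sum_j\xi_j\omega_j\Big\|>t\Big)\le\mathbb E\min\Big(1,\sum_j\frac{\xi_j^2\|\omega_j\|^2}{t^2}\Big)\le\sum_jh\Big(\frac t{\|\omega_j\|}\Big).\tag{3}$$
In particular $\mathbb P(\|e_i\|>t)\le p\,h(t)$ and $\mathbb P(\|E_j\|>t)\le n\,h(t)$.

Conversely, for arrays $(\omega_j)$ independent of $(\xi_j)$, and with convergence in probability,
$$\Big\|\sum_j\xi_j\omega_j\Big\|\to0\quad\Longrightarrow\quad H:=\sum_jh(1/\|\omega_j\|)\to0.\tag{4}$$
Indeed, given the $\omega_j$ and $|\xi_j|$, the Paley–Zygmund inequality shows that the squared norm is at least $\frac12\sum_j\xi_j^2\|\omega_j\|^2$ with probability at least $1/12$. So $Z=\sum_j\min(1,\xi_j^2\|\omega_j\|^2)\to0$. Now (4) follows from $\mathbb Ee^{-Z}\le\mathbb Ee^{-H/2}$.

**Lemma 2.** *Let $a$ be a lower scale and $m\ge p/3$. Fix $v\in\mathbb R^m$ and a subspace $V\subset\mathbb R^m$ with $\dim V\le p/12$. Let $e$ consist of $m$ independent copies of $\xi$, and put $D=\operatorname{dist}^2(v+e,V)$. Then, uniformly in $v$ and $V$,*
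$$\mathbb P(D\le1)\le C\exp(-ca^\nu),\qquad \mathbb E\big[(a^2/D)^\ell;D>1\big]\le C_\ell\quad(\ell\ge1).$$

*Proof.* Since $m\ge2\dim V$, the projection onto $V^\perp$ has a diagonal entry of at least $1/2$, say the $j$th. As a function of the $j$th coordinate of $x$, $\operatorname{dist}^2(x,V)$ is then a quadratic with leading coefficient at least $1/2$. Its minimum is the squared distance obtained by deleting coordinate $j$ from both $x$ and $V$.

By symmetry, for any real $x'$,
$$\mathbb E\exp\Big(-\frac{(\xi-x')^2}{2t^2}\Big)\le1-\frac12\mathbb E\Big[1-\exp\Big(-\frac{\xi^2}{2t^2}\Big)\Big]\le1-\frac{h(t)}8.$$
We can integrate out $\lfloor p/6\rfloor$ coordinates in turn in this way, so
$$\mathbb E\exp(-D/t^2)\le\exp\big(-\lfloor p/6\rfloor h(t)/8\big).$$
Taking $t=a/s$ and using (1) gives $\mathbb P(D\le a^2/s^2)\le C\exp(-cs^\nu)$ for $1\le s\le a$. Both claims follow. ∎

**Lemma 3.** *Let $a$ be a lower scale and $p\gg n$. Then $X$ has rank $n$ with probability tending to one, and*
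$$\|X^+\|_F^2=O_{\mathbb P}(n/a^2),\qquad\|X^+\rho\|^2=O_{\mathbb P}\big(\mathbb E\|\rho\|^2/a^2\big).$$
*The second bound is uniform over random $\rho\in\mathbb R^n$ such that $(\rho,\Psi)$ is independent of $E_{J_2}$.*

*Proof.* Put $J=J_2$ and condition on $(\rho,\Psi)$. Let $Q$ project onto the orthogonal complement of the rows of $\Psi_J$. Then
$$XX^\top\succeq X_JQX_J^\top=E_JQE_J^\top=:A .$$
Let $D_i'$ be the squared distance from row $i$ of $E_J$ to the span of its other rows and the rows of $\Psi_J$. This span has dimension less than $2n$. By Lemma 2, the event $G=\{\min_iD_i'>1\}$ has probability tending to one. On $G$ the matrix $A$ is invertible, with $(A^{-1})_{ii}=1/D_i'$.

Changing the sign of row $i$ of $E_J$ preserves its law and the event $G$, and negates $(A^{-1})_{ik}$ for $k\ne i$. So $\mathbb E[A^{-1};G]$ is diagonal, and Lemma 2 gives $\mathbb E[A^{-1};G]\preceq Ca^{-2}I$. On $G$ we have $X^{+\top}X^+=(XX^\top)^{-1}\preceq A^{-1}$. Apply Markov's inequality. ∎

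### A.2 Proof of Theorem 1

The hypotheses of Theorem 1 hold throughout this subsection. Put $\Sigma=\int\psi\psi^\top d\mu$, so that $\mathbb E\operatorname{tr}\Sigma\le Cp\le Ca^2$.

#### A.2.1 Bounding $B$

**Lemma 4.** *Fix $g'\in L_2(\mu)$, $r>0$ and $I\subset\{1,\dots,n\}$ with $|I|\ge n/3$. With $\sup\emptyset=0$,*
$$\mathbb E\sup\big\{\|f_\beta-g'\|_{L_1}:\ \|\beta\|\le r,\ x_i^\top\beta=g'(z_i)\text{ for all }i\in I\big\}\le C\,\frac{ar+\|g'\|}{\sqrt n}.$$

*Proof.* Given $\psi$, the samples are i.i.d. Consider the loss $1\{\|e\|\le a\}\,|x^\top\beta-g'(z)|$. Let $\Delta(\beta)$ be its population mean minus its empirical mean over $I$.

By symmetry and Jensen's inequality, the population mean is at least $\frac34\|f_\beta-g'\|_{L_1}$. The empirical mean vanishes for the $\beta$ in the supremum. We have $\mathbb E|\Delta(0)|\le\|g'\|/\sqrt{|I|}$. Symmetrisation and the contraction principle [15, Theorem 4.12] give, with independent random signs $s_i$,
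$$\mathbb E\sup_{\|\beta\|\le r}\big(\Delta(\beta)-\Delta(0)\big)\le\frac{Cr}{|I|}\,\mathbb E\Big\|\sum_{i\in I}s_i1\{\|e_i\|\le a\}x_i\Big\|\le\frac{Cra}{\sqrt n}.\qquad∎$$

Let $\zeta_j=1\{\|E_j\|\le a\}$ and $m_1=\sum_{j\in J_1}\mathbb E\zeta_j\asymp p$. Define
$$\hat T=\frac1{m_1}\sum_{j\in J_1}\zeta_j\,\psi_j\otimes\psi_j,\qquad\eta(\theta)=\mathbb E\|(\hat T^{1/2}-T^{1/2})\theta\|^2 .$$
The summands are independent and $\mathbb E\hat T=T$. Hence A1 and the inequality $\|\hat T^{1/2}-T^{1/2}\|^2\le\|\hat T-T\|$ [8, Theorem X.1.1] give
$$\mathbb E\|\hat T-T\|_{HS}^2\le C/p,\qquad\eta(\theta)\le C\|\theta\|^2p^{-1/2}.\tag{5}$$

**Lemma 5.** *Uniformly in $\theta$,*
$$\frac{a^2}n\|\hat\beta\|^2+\|f_{\hat\beta}-g\|_{L_1}^2=O_{\mathbb P}\big(\bar\gamma\|\theta\|^2+\eta(\theta)\big).$$

*Proof.* We have $\hat T=SS^*$, where $Sv=m_1^{-1/2}\sum_{j\in J_1}\zeta_jv_j\psi_j$. By polar decomposition, $\hat T^{1/2}\theta=Sv$ for some $v$ with $\|v\|\le\|\theta\|$. So $\hat T^{1/2}\theta=f_\beta$ for a vector $\beta$ supported on $\{j\in J_1:\zeta_j=1\}$, with $\|\beta\|^2\le\|\theta\|^2/m_1$. This $\beta$ depends only on $\psi$ and $(\zeta_j)$.

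The residual $\rho=\mathbf g-X\beta$ does not involve $E_{J_2}$. The columns of $E$ are independent and symmetric given their norms, so
$$\mathbb E\|\rho\|^2=n\,\eta(\theta)+\mathbb E\sum_j\beta_j^2\|E_j\|^2\le n\,\eta(\theta)+a^2\|\theta\|^2/m_1 .$$
Now $\|\hat\beta\|\le\|\beta\|+\|X^+\rho\|$, and Lemma 3 gives $\|\hat\beta\|^2=O_{\mathbb P}(\|\theta\|^2/p+n\eta(\theta)/a^2)$. This bounds the first term. For the second, apply Lemma 4 with $g'=g$ and with $r^2$ a large multiple of this bound, and note that $\|g\|^2/n\le C\bar\gamma\|\theta\|^2$. ∎

#### A.2.2 Bounding $w_\psi$

Let $P_i$ project onto the orthogonal complement of the training vectors other than $x_i$, and put $D_i=\|P_ix_i\|^2$. Lemma 2 applies to $D_i$ conditionally on everything except $e_i$. When $X$ has rank $n$, the $i$th column of $X^+$ is $v_i=P_ix_i/D_i$.

**Lemma 6.** $\ \mathbb E\|P_1\psi(z_1)\|^2\le Ca^2\big(d(\bar\gamma)/n+e^{-cn}\big)=o(a^2)$.

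*Proof.* Put $m=\lfloor n/2\rfloor$ and $\tau=a^2/p$. Except with probability $Ce^{-cn}$, at least $m$ indices $i\ge2$ have $\|e_i\|\le a$. The exceptional event contributes at most $Cpe^{-cn}$. Otherwise, condition on the noise norms and relabel $m$ such indices as $2,\dots,m+1$. Let $\mathbf K=(\kappa(z_i,z_k))_{1\le i,k\le m+1}$.

For any coefficient vector $\mathbf c$ with $\mathbf c_1=1$, we have
$$\|P_1\psi(z_1)\|\le\Big\|\psi(z_1)+\sum_{i=2}^{m+1}\mathbf c_ix_i\Big\|.$$
Given the $z_i$, the right side has mean square at most $p\,[\mathbf c^\top(\mathbf K+\tau I)\mathbf c-\tau]$. The minimum over $\mathbf c$ is $p\,\mathsf v$, where $\mathsf v=1/[(\mathbf K+\tau I)^{-1}]_{11}-\tau\le\kappa(z_1,z_1)$.

We now use exchangeability and concavity as in [17]. The non-zero eigenvalues of $\mathbf K$ are those of $\sum_i\phi(z_i)\otimes\phi(z_i)$, where $\phi=(\sqrt{\lambda_k}u_k)_k$. This operator has mean $(m+1)\operatorname{diag}(\lambda_k)$. Hence
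$$\mathbb E\frac{\mathsf v}{\mathsf v+\tau}=\frac{\mathbb E\operatorname{tr}[\mathbf K(\mathbf K+\tau I)^{-1}]}{m+1}\le\frac{d(\tau/(m+1))}{m+1}\le\frac{2d(\bar\gamma)}n .$$
Since $\mathsf v+\tau\le C\tau$, the inequality follows. Finally, $d(\bar\gamma)/n\le C\bar\gamma\,d(\bar\gamma)\to0$ because $\sum_k\lambda_k<\infty$. ∎

Let $N_i$ be obtained from $P_i\Sigma P_i/(p\bar\gamma)$ by replacing each eigenvalue larger than one by one. Then
$$0\preceq N_i\preceq P_i,\qquad\mathbb E\operatorname{tr}N_i\le C/\bar\gamma\le Cn,\qquad Y_i:=x_i^\top N_ix_i/D_i\in[0,1].\tag{6}$$

**Lemma 7.** *We have $(\mathbb E_0\|w_\psi\|)^2=O_{\mathbb P}(\Upsilon)$, where $\Upsilon:=\mathbb E[(a^2/D_1)Y_1;D_1>1]$. Moreover $\Upsilon\to0$.*

*Proof.* Work on the event $\{\min_iD_i>1\}$, whose probability tends to one. Put $W=\sum_iv_i^\top N_iv_i=\sum_iY_i/D_i$. Then $p\bar\gamma W=O_{\mathbb P}(\Upsilon)$.

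The entries of $w_\psi$ are $f_{v_i}(z_0)$. Write $v_i=v_i'+v_i''$, where $v_i'$ is the projection onto the eigenvectors of $P_i\Sigma P_i$ with eigenvalue larger than $p\bar\gamma$. Then
$$\sum_i\|v_i'\|^2\le W,\qquad\mathbb E_0\sum_if_{v_i''}(z_0)^2\le p\bar\gamma W .$$

Split the training indices into halves $I,I'$, and define
$$\Gamma=\sup\{\|f_\beta\|_{L_1}:\ \|\beta\|\le1,\ x_k^\top\beta=0\text{ for all }k\in I'\}.$$
Lemma 4 with $g'=0$ gives $\Gamma^2=O_{\mathbb P}(p\bar\gamma)$. For $i\in I$, the vector $v_i'$ lies in the range of $P_i$, so it is orthogonal to every $x_k$ with $k\in I'$. Averaging over independent standard normal variables $G_i$, as in the little Grothendieck theorem [18], gives
$$\mathbb E_0\Big(\sum_{i\in I}f_{v_i'}(z_0)^2\Big)^{1/2}=\sqrt{\frac\pi2}\;\mathbb E_G\big\|f_{\sum_{i\in I}G_iv_i'}\big\|_{L_1}\le\sqrt{\frac\pi2}\,\Gamma\sqrt W .$$
Exchanging $I$ and $I'$ and adding the bounds proves the first claim.

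By Lemma 2 and Cauchy–Schwarz, the second claim follows if $Y_1\to0$ in probability. We have
$$Y_1\le\frac{2\|P_1\psi(z_1)\|^2}{D_1}+\min\Big(1,\frac{2e_1^\top N_1e_1}{D_1}\Big).\tag{7}$$
The first term tends to zero by Lemmas 2 and 6. By (2) and (6), both $e_1^\top N_1e_1$ and $\|(I-P_1)e_1\|^2$ are $O_{\mathbb P}(n/p)\|e_1\|^2$. The inequality
$$\|e_1\|\le\|(I-P_1)e_1\|+\sqrt{D_1}+\|P_1\psi(z_1)\|$$
then gives $\|e_1\|^2=O_{\mathbb P}(D_1)$. So the second term in (7) also tends to zero. ∎

*Proof of Theorem 1.* The rank claim is in Lemma 3. By (5) and Lemmas 5 and 7, both $(f_{\hat\beta}-g)(z_0)$ and $\|w_\psi\|$ tend to zero in probability. By (2) and Lemmas 3 and 5,
$$\mathbb E_0\big[(e_0^\top\hat\beta)^2+\|w_e\|^2;\ \|e_0\|\le Ka\big]\le\frac{K^2a^2}p\big(\|\hat\beta\|^2+\|X^+\|_F^2\big)\to0$$
in probability. Now apply Lemma 1. ∎

### A.3 Proof of Theorem 2

From now on, $\omega_j\in\mathbb R^n$ denotes the $j$th row of $X^+$, so that $w_e=\sum_je_{0j}\omega_j$. Let $\pi_j$ be the $j$th diagonal entry of the projection $X^+X$ onto the row space of $X$. For every non-zero training vector $x_i$,
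$$X_{ij}^2/\|x_i\|^2\le\pi_j=\omega_j^\top X_j\le\|\omega_j\|\,\|X_j\|.\tag{8}$$

*Part 1.* Suppose that over-fitting is benign and that $p\le Kn$ along a subsequence. The vectors $w_\psi\pm w_e$ have the same law, so $\|w_e\|\to0$. By (4), $\sum_jh(1/\|\omega_j\|)\to0$ in probability.

Fix a small $\varepsilon>0$ and choose $t$ with $n\,h(t)=\varepsilon$. Then $t^2\ge h(1)n/\varepsilon$ for large $n$. So (3) and Markov's inequality give $\mathbb P(\|X_j\|>2t)\le C\varepsilon$. For $\varepsilon$ small enough, with probability at least $1/2$, at most $n/2$ columns have norm above $2t$.

If also $X$ has rank $n$, the remaining columns have $\sum\pi_j\ge n/2$, and hence $\sum\pi_j^2\ge n/(4K)$. For each of them, (8) gives
$$h(1/\|\omega_j\|)\ge h(2t/\pi_j)\ge\pi_j^2h(t)/4 .$$
Thus $\sum_jh(1/\|\omega_j\|)\ge\varepsilon/(16K)$ with probability at least $1/2-o(1)$, a contradiction.

*Part 2.* Here $\hat\beta=X^\top(XX^\top+np\gamma I)^{-1}\mathbf g$, with $B$ defined accordingly. We still have $L\ge B^2$. Suppose that $B\to0$ in probability. We will show that
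$$p\|\hat\beta\|^2\to0\quad\text{in probability}.\tag{9}$$
This is a contradiction. It gives $B=e_0^\top\hat\beta-g(z_0)+o_{\mathbb P}(1)$, where the first term is symmetric given $z_0$, and $g\ne0$.

Let $\tilde X$ and $\tilde{\mathbf g}$ include the test point as an extra row. Put
$$\tilde\Omega=(\tilde X\tilde X^\top+np\gamma I)^{-1},\qquad F=\tilde{\mathbf g}^\top\tilde\Omega\tilde{\mathbf g}.$$
Let $\tilde D_i$ be the squared distance from $x_i$ to the span of the other $n$ rows. The event $G=\{\min_i\tilde D_i>1\}$ has probability tending to one. Let $\hat\beta_i$ be the fit with row $i$ omitted, and let $B_i=x_i^\top\hat\beta_i-g(z_i)$, so that $\hat\beta_0=\hat\beta$ and $B_0=B$. On $G$, block inversion gives
$$(\tilde\Omega\tilde{\mathbf g})_i=-\tilde\Omega_{ii}B_i,\qquad\tilde\Omega_{ii}\le1/\tilde D_i,\qquad\|\hat\beta_i\|^2\le F .$$
The last inequality holds because deleting a row cannot increase the quadratic form $F$.

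Lemma 3 with $n+1$ rows gives $pF=O_{\mathbb P}(1/\bar\gamma)$. This proves (9) when $\bar\gamma\to\infty$.

In the other case $pF=O_{\mathbb P}(1)$, and we may assume $q\le2$. Fix $K$ and put $B'=|B|\,1\{p\|\hat\beta\|^2\le K\}$. On $G$ we have $F\le\|g\|_\infty\sum_i|B_i|/\tilde D_i$. By exchangeability,
$$\mathbb E\big[pF;\ G,\ pF\le K\big]\le\frac C{\bar\gamma}\,\mathbb E\big[B'a^2/\tilde D_0;\ \tilde D_0>1\big].$$
If $p\|\hat\beta\|^2\le K$, the $\ell_1$ norm of $\hat\beta$ is at most $\sqrt K$. So $B'$ is bounded in $L_q$, by Minkowski's inequality for $e_0^\top\hat\beta$ and Cauchy–Schwarz for $\psi(z_0)^\top\hat\beta$. Hence $B'\to0$ in $L_{q'}$ for $1<q'<q$. By Hölder's inequality and Lemma 2, the right side above tends to zero. As $K$ is arbitrary, $pF\to0$ in probability, and (9) follows. ∎

### A.4 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Take $a=Cp^{1/\alpha}$. Then $\bar\gamma\to0$ exactly when $p\ll n^{\alpha/(2-\alpha)}$. Since $\mathbb P(\|e_0\|>Ka)\le CK^{-\alpha}$, Theorem 1 gives sufficiency.

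For necessity, part 1 of Theorem 2 gives $p\gg n$. If $\alpha\le1$, then $\bar\gamma\ge cp/n\to\infty$, and part 2 applies. If $\alpha>1$, then $\xi$ has a moment of order $q>1$, and part 2 applies along any subsequence on which $\bar\gamma$ is bounded away from zero. ∎

*Proof of Theorem 4.* Statements 2 and 3 are equivalent by (3) and (4), with $m$ scalar coefficients equal to $1/m$.

If statement 2 fails, then $h(t)\ge c/t$ for $t\ge1$. So $a=p$ is a lower scale, with $\bar\gamma=p/n$. The two parts of Theorem 2 together rule out statement 1.

Suppose statement 2 holds. Let $a_k$ minimise $t\,h(t)$ over $[1,k]$. Then $a_k\to\infty$, $a_kh(a_k)\to0$, and $h(a_k/s)\ge s\,h(a_k)$ for $1\le s\le a_k$. Fix $\delta\in(0,1/4]$ and put
$$p=\lfloor\delta/h(a_k)\rfloor,\qquad n=\lceil a_k\rceil .$$
Then $a_k$ is a noise scale, $p\gg n$, and $\bar\gamma\le a_k/p\to0$. Also $\mathbb P(\|e_0\|>a_k)\le\delta$. By Theorem 1, for all large $k$,
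$$\mathbb P(L>\delta\text{ or }\operatorname{rank}X<n)\le2\delta .$$
Let $\delta\to0$, choosing a sufficiently large $k$ for each $\delta$. ∎

### A.5 Proof of Theorem 5

Take $a=Cp^{1/\alpha}$. The hypotheses of Theorem 1 hold. We have $h(t)\le Ct^{-\alpha}$ for all $t>0$, and for a large constant $C_0$,
$$\mathbb P(t<|\xi|\le C_0t)\ge ct^{-\alpha}\qquad(t\ge1).\tag{10}$$

**Lemma 8.** *For $J\in\{J_1,J_2\}$ and each fixed $\ell\ge1$, $\ \operatorname{tr}(X_JX_J^\top)^{-\ell}=O_{\mathbb P}(na^{-2\ell})$.*

*Proof.* With probability tending to one, at least $p/4$ indices $j\in J$ have $\|\Psi_j\|\le n^{1/\alpha}$. Condition on such a $\Psi$, and take such a $j$. Let $t\ge t_0:=Kn^{1/\alpha}$, with $K$ a large constant.

On $\{\|E_j\|\le t\}$ we have $\|X_j\|\le2t$, and so $I-\exp(-X_jX_j^\top/t^2)\succeq X_jX_j^\top/(5t^2)$. By symmetry, (3) and (10),
$$\mathbb E\big[X_jX_j^\top;\|E_j\|\le t\big]\succeq\mathbb E\big[\xi^2;|\xi|\le t/2\big]\big(1-nh(t/2)\big)I\succeq ct^{2-\alpha}I .$$
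Thus $\mathbb E\exp(-X_jX_j^\top/t^2)\preceq(1-ct^{-\alpha})I$. Following [3], apply the Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ one column at a time. This gives
$$\mathbb E\operatorname{tr}\exp(-X_JX_J^\top/t^2)\le n\exp(-cpt^{-\alpha}).$$

So the expected number of eigenvalues at most $t^2$ is at most $3n\exp(-cpt^{-\alpha})$. At $t_0$ this tends to zero, because $p\gg n\log n$. Integrating the bound against $2\ell t^{-2\ell-1}dt$ over $t\ge t_0$ proves the lemma. ∎

#### A.5.1 The upper bound

By Lemma 1, $R\le\mathbb E_0|B|+\sigma_y\mathbb E_0\|w_\psi\|+\sigma_y\mathbb E_0\|w_e\|$.

*The term $B$.* Since $\alpha>1$, (3) gives $\mathbb E\|e_0\|\le Ca$. By (2), $\mathbb E_0|e_0^\top\hat\beta|\le Ca\|\hat\beta\|/\sqrt p$. Lemma 5 and (5) now give $(\mathbb E_0|B|)^2=O_{\mathbb P}(\bar\gamma+p^{-1/2})$. Moreover $\bar\gamma\,(n/p)^{2/\alpha}\ge c/p$, so $p^{-1/2}\le Cr_{n,p}$.

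*The term $w_\psi$.* Put $Z=\min(1,e_1^\top N_1e_1/a^2)$. By (2), (6), Jensen's inequality and (3),
$$\mathbb EZ\le\mathbb E\min\big(1,Cn\|e_1\|^2/a^4\big)\le Cn^{\alpha/2}/p .$$
The last term in (7) is at most $(1+2a^2/D_1)Z$. Substitute (7) into $\Upsilon$. Use Lemmas 2 and 6 for the first term, and Hölder's inequality and Lemma 2 for the second. For every $\varepsilon\in(0,1)$ this gives
$$\Upsilon\le C\big(d(\bar\gamma)/n+e^{-cn}\big)+C_\varepsilon(n^{\alpha/2}/p)^{1-\varepsilon}.$$
Now
$$\frac{n^{\alpha/2}/p}{(n/p)^{2/\alpha}}=\Big(\frac p{n^{(2+\alpha)/2}}\Big)^{(2-\alpha)/\alpha},\qquad\frac{n^{\alpha/2}/p}{\bar\gamma}\asymp\Big(\frac{n^{\alpha(2+\alpha)/4}}p\Big)^{2/\alpha}.$$
Since $\alpha(2+\alpha)/4<(2+\alpha)/2$, one of these ratios is at most $Cn^{-c}$. As $p$ is bounded by a power of $n$, a small enough $\varepsilon$ gives $\Upsilon\le Cr_{n,p}$. Apply Lemma 7.

*The term $w_e$.* Integrating (3) gives $\mathbb E_0\|w_e\|\le C(\sum_j\|\omega_j\|^\alpha)^{1/\alpha}$. It remains to show that
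$$\sum_j\|\omega_j\|^\alpha=O_{\mathbb P}\Big(\frac np\log\frac pn\Big).\tag{11}$$
There are $O_{\mathbb P}(n)$ columns with $\|E_j\|>a$. By Hölder's inequality and Lemma 3, they contribute $O_{\mathbb P}(n^{1-\alpha/2})\|X^+\|_F^\alpha=O_{\mathbb P}(n/p)$.

For the other columns it suffices to treat $j\in J_1$, since the argument for $J_2$ is the same. Put
$$\Omega=(X_{J_2}X_{J_2}^\top)^{-1},\qquad\Omega_j=(XX^\top-X_jX_j^\top)^{-1}\preceq\Omega .$$
By the Sherman–Morrison formula,
$$\|\omega_j\|\le\|\Omega_jX_j\|\le\|\Omega\|\,\|\Psi_j\|+\|\Omega_jE_j\|.$$
For $\ell$ large, Lemma 8 gives
$$\sum_j\|\Omega\|^\alpha\|\Psi_j\|^\alpha=O_{\mathbb P}\big(n^{\alpha/\ell+\alpha/2}/p\big)=O_{\mathbb P}(n/p).$$
The matrix $\Omega_j$ does not involve $E_j$, and $\operatorname{tr}\Omega_j^2\le\operatorname{tr}\Omega^2$. So (2) and Jensen's inequality give
$$\mathbb E\big[\|\Omega_jE_j\|^\alpha;\|E_j\|\le a\,\big|\,\Psi,E_{J_2}\big]\le\Big(\frac{\operatorname{tr}\Omega^2}n\Big)^{\alpha/2}\int_0^{a^\alpha}\min\Big(1,\frac{Cn}s\Big)ds .$$
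The first factor is $O_{\mathbb P}(p^{-2})$ by Lemma 8, and the integral is $O(n\log(p/n))$. Summing over $j$ proves (11). ∎

#### A.5.2 The lower bound

Jensen's inequality gives $R\ge\|f_{\hat\beta}-g\|_{L_1}$. Symmetrising $\epsilon$ and applying Khintchine's inequality gives $R\ge c\,\mathbb E_0\|w_\psi+w_e\|$. By the symmetry of $e_0$,
$$R\ge c\max\big\{\|f_{\hat\beta}-g\|_{L_1},\ \mathbb E_0\|w_\psi\|,\ \mathbb E_0\|w_e\|\big\}.$$
It suffices to treat each term of $r_{n,p}$ when it is the largest.

*The first term.* Fix a small $\varepsilon>0$. Let $k$ be the first index with $\lambda_k\le\varepsilon\bar\gamma$, so that $\lambda_k\asymp\varepsilon\bar\gamma$, and take $\theta=u_k$. By Lemma 3 with $\rho=\mathbf g$,
$$\langle f_{\hat\beta},u_k\rangle^2\le\|\hat\beta\|^2\sum_j\langle\psi_j,u_k\rangle^2=O_{\mathbb P}(n\lambda_k/a^2)\,O_{\mathbb P}(p\lambda_k)=O_{\mathbb P}(\varepsilon\lambda_k),$$
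with constants independent of $\varepsilon$. But $\langle g,u_k\rangle=\sqrt{\lambda_k}$. So for small $\varepsilon$, with probability at least $1/2$,
$$\|f_{\hat\beta}-g\|_{L_1}\ge\sqrt{\lambda_k}/(2\|u_k\|_\infty)\ge c\sqrt{\bar\gamma}.$$

*The second term.* We may assume $d(\bar\gamma)/n\ge(n/p)^{2/\alpha}$. Fix a large $K$, and let $k$ be the last index with $\lambda_k\ge K\bar\gamma$. Under either decay assumption, $k\asymp d(\bar\gamma)$ and $k^2\ll n$. Also
$$pk\lambda_k^2\ge c\,(np)^{2/\alpha-1}\to\infty .$$

With independent random signs $s_l$, put
$$g_s=k^{-1/2}\sum_{l\le k}s_lu_l=T^{1/2}\theta_s,\qquad\theta_s=k^{-1/2}\sum_{l\le k}s_l\lambda_l^{-1/2}u_l .$$
Let $f_s$ be the corresponding fitted function $f_{\hat\beta}$. We have $\bar\gamma\|\theta_s\|^2\le1/K$. The identity
$$(\hat T^{1/2}-T^{1/2})u_l=(\hat T^{1/2}+\sqrt{\lambda_l}\,I)^{-1}(\hat T-T)u_l$$
and (5) give $\mathbb E_s\eta(\theta_s)\le C/(pk\lambda_k^2)\to0$.

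By Khintchine's inequality and the bound on the eigenfunctions, $\mathbb E_s\|g_s\|_{L_1}\ge c_0$, with $c_0>0$ independent of $k$. Since $\|g_s\|_{L_1}\le1$, this norm is at least $c_0/2$ with probability at least $c_0/2$. For large $K$ and $n$, Lemma 5 therefore gives
$$\mathbb P\big(\|f_s\|_{L_1}\ge c_0/4\big)\ge c_0/4.\tag{12}$$

Let $U=(u_l(z_i))_{i\le n,\,l\le k}$. Then $\mathbb E\|U^\top U/n-I\|_F^2\le Ck^2/n\to0$, so $\|U\|^2\le2n$ with probability tending to one. On that event, $f_s(z_0)=w_\psi^\top Us/\sqrt k$ satisfies
$$\mathbb E_s\|f_s\|_{L_1}\le\sqrt{2n/k}\;\mathbb E_0\|w_\psi\|.$$
The vector $w_\psi$ does not depend on $s$. Comparing with (12) through Markov's inequality in $s$ gives $\mathbb P(\mathbb E_0\|w_\psi\|\ge c\sqrt{k/n})\ge c$.

*The third term.* Put $t=(\sum_j\|\omega_j\|^\alpha)^{1/\alpha}$. Given $X$, the events $\{|e_{0j}|\,\|\omega_j\|>t\}$ are independent, and their probabilities sum to at least $c$ when $t>0$. By Jensen's inequality over the signs of the $e_{0j}$,
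$$\mathbb E_0\|w_e\|\ge\mathbb E_0\max_j|e_{0j}|\,\|\omega_j\|\ge ct .$$
It remains to reverse (11) with probability bounded away from zero.

Fix a large $K\ge2$ and let
$$S=\sum_{i,j}|E_{ij}|^\alpha\,1\{Kn^{1/\alpha}<|E_{ij}|\le a\}.$$
By (10), $\mathbb ES\ge c\,np\log(p/n)$. By independence, $\mathbb ES^2\le(\mathbb ES)^2+a^\alpha\mathbb ES\le2(\mathbb ES)^2$.

Let $S'\le S$ retain only those pairs $(i,j)$ for which:

- the rest of row $i$ of $E$ has norm at most $a$, and $\|\psi(z_i)\|\le a$;
- the rest of column $j$ of $E$ has norm at most $Kn^{1/\alpha}$, and $\|\Psi_j\|\le n^{1/\alpha}$.

These conditions are independent of $E_{ij}$. They hold with probability at least $3/4-CK^{-\alpha}-o(1)\ge1/2$. So $\mathbb ES'\ge\mathbb ES/2$, and the Paley–Zygmund inequality gives $\mathbb P(S'\ge\mathbb ES/4)\ge c$.

Each column contains at most one pair contributing to $S'$. For that pair,
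$$|X_{ij}|\ge|E_{ij}|/2,\qquad\|X_j\|\le3|E_{ij}|,\qquad\|x_i\|\le3a .$$
By (8), $\|\omega_j\|\ge c|E_{ij}|/a^2$. Hence, with probability at least $c$,
$$\sum_j\|\omega_j\|^\alpha\ge\frac{cS'}{p^2}\ge c\,\frac np\log\frac pn.\qquad∎$$
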